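# Online Machine Activation under Stochastic Arrivals: Near-Optimal Cost with (and without) Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive over $T$ periods, and each must be placed at once on one of $m$ unrelated machines. Every machine has an activation cost and a hard capacity. Against an adversary, the best polynomial-time cost ratio is of order $\log m\log T$, with capacities exceeded by a logarithmic factor. We determine how much of this loss remains when arrivals are stochastic. Given one predicted sample per period, we obtain the optimal ratio $O(\log mT)$ for arbitrary costs, vector loads and non-stationary distributions. Without predictions and in random order, we obtain the same ratio for equal activation costs and scalar loads. For unequal costs we prove a lower bound of $\Omega(\log^2(mT)/\log\log(mT))$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Thus, unlike for set cover, a sample is far more useful than random order. Both algorithms build on the doubly adversarial learning scheme of Hu, Jiang, Lyu and Su (2024).

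## 1. Introduction

Many online covering problems combine a purchase with an allocation. A central example is *machine activation*. An operator pays to switch machines on and places each arriving job on an active machine. The goal is to keep both the total payment and the largest load small. Set cover is the case where all job sizes are $0$ or $\infty$. Load balancing is the case where all machines are free.

The motivating application is a data center, where servers are costly to start and a job runs well only on some of them. The same model describes opening warehouses of limited throughput while orders arrive.

The adversarial case is well understood. Azar et al. (2013) achieve cost ratio $O(\log m\log mT)$ with makespan ratio $O(\log m)$, and both logarithms in the cost are needed even for set cover (Korman 2004). Offline, one logarithm suffices (Khuller et al. 2010). For set cover, Gupta et al. (2021, 2024) removed the extra logarithm when the order is random or when one sample of the input is available. Their theorems do not allow hard capacities. To our knowledge, nothing better than the adversarial bound was known for machine activation in either model. This paper resolves the cost ratio in both models, up to a $\log\log$ factor in one case.

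### 1.1. Main Results

The table gives polynomial-time ratios for exact predictive distributions and constant failure probability. Here $d$ is the number of resources per machine.

| Arrivals | Activation costs | Cost ratio | Makespan ratio | Lower bound on cost ratio |
|---|---|---|---|---|
| Independent, one sample each | arbitrary | $O(\log mT)$, Thm. 2 | $O(\log md)$ | $\Omega(\log mT)$, Thm. 1 |
| Random order, $d=1$ | equal | $O(\log mT)$, Thm. 4 | $O(\log mT)$ | $\Omega(\log mT)$, Thm. 1 |
| Random order, $d=1$ | arbitrary | $O(\log m\log mT)$, Azar et al. | $O(\log m)$ | $\Omega\big(\frac{\log^2 mT}{\log\log mT}\big)$, Thm. 3 |

Our starting point is the scheme of Hu et al. (2024) for repeated two-stage problems with long-term constraints. One adversarial learner proposes the first-stage decision, and a second prices the constraints. The second-stage decision then responds to both after the type is observed. We treat activation as the first stage, placement as the second stage, and capacities as the long-term constraints.

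In their model the first-stage decision is made afresh in every period, whereas an activation is permanent. We therefore use the two learners only to *train placement rules*, and we buy machines for an average of those rules. With a sample, training happens once, in advance. Without a sample, it happens in epochs of growing length, using only the jobs that earlier rules failed to place. A per-period consumption target makes a rule trained on a short epoch safe for the whole horizon.

### 1.2. Related Work

**Machine activation.** Offline algorithms are due to Khuller et al. (2010) and Fleischer (2010). Meyerson et al. (2013) treat adversarial arrivals with vector loads and obtain cost ratio $O(\log md\log mT)$ with makespan ratio $O(\log md)$. We use the exponential prices of Aspnes et al. (1997), filtering in the style of Lin and Vitter (1992), and a rounding step similar to that of Azar et al. (2013).

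**Covering with stochastic arrivals.** Grandoni et al. (2013) study set cover with a known i.i.d. distribution. Gupta et al. (2021) introduce the "learn or cover" principle for random order. Our first-stage updates follow theirs and that of Alon et al. (2009), and Lemmas 4 and 5 are a capacitated form of their principle. Gupta, Molinaro and Russo (2025) relate it to online convex optimization. Gupta et al. (2024) derive single-sample guarantees by reduction to random order. Theorem 3 shows that no reduction of that kind with constant loss can give Theorem 2.

**Two-stage problems.** The doubly adversarial scheme also appears in Jiang (2023). We borrow its design and prove all the guarantees we need. Nikolaou et al. (2025) run a first-stage learner for two-stage submodular maximization. Epstein and Ma (2024) and Sun et al. (2024) choose inventory before allocating it online. These three works maximize reward, while here every job must be served.

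## 2. Problem Formulation

Machine $i\in[m]$ has activation cost $c_i\ge0$ and $d$ resources. Period $t\in[T]$ proceeds as follows.

1. A job $\theta_t$ is revealed. For each machine $i$ it specifies an assignment cost $a_i\in[0,\infty]$ and sizes $p_{ir}\in[0,\infty]$, $r\in[d]$.
2. The algorithm may activate machines, paying $c_i$ once for each.
3. The job is placed irrevocably on an active machine $i$. This costs $a_i$ and adds $p_{ir}$ to the load of resource $(i,r)$.

The *cost* is the total payment, and the *makespan* is the largest final load. A job sequence is *$(C,L)$-feasible* if some offline schedule has cost at most $C$ and makespan at most $L$. The algorithm is given $T$, $C$ and $L$, and ratios are measured against $C$ and $L$. We write $x(A)=\sum_{i\in A}x_i$.

**Assumption 1 (normalization for the algorithms).** We have $C=L=1$, $m,T\ge2$, and $1/m\le c_i\le1$ for all $i$.

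This loses no generality. Machines with $c_i>1$ can be discarded, and raising small costs to $1/m$ leaves a feasible schedule with cost at most $2$. Call machine $i$ *eligible* for a job if $a_i\le1$ and $p_{ir}\le 1$ for all $r$. A feasible schedule uses only eligible machines.

We rely on two published results and one standard inequality.

**Fact A (Dinur and Steurer 2014).** There is $\gamma>0$ for which the following is NP-hard. Given a set cover instance of size $N$ and an integer $k$, distinguish whether some cover has at most $k$ sets or every cover has at least $\gamma k\ln N$ sets.

**Fact B (Aspnes et al. 1997).** For $d=1$ and no costs, a deterministic polynomial-time online algorithm has makespan $O(\log m)$ times the optimum on every job sequence.

**Lemma 1 (folklore).** Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, with conditional means $\mu_1,\dots,\mu_n$. Each of the following holds with probability at least $1-\delta$:
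$$\sum_s\xi_s\le2\sum_s\mu_s+\ln\tfrac1\delta,\qquad \sum_s\mu_s\le2\sum_s\xi_s+2\ln\tfrac1\delta .$$

To see this, apply Markov's inequality to the supermartingales $\exp\sum(\xi_s-2\mu_s)$ and $\exp\sum(\mu_s/2-\xi_s)$.

## 3. Non-stationary Arrivals with Predictions

In this section the jobs are independent, and $\theta_t$ has an unknown distribution $P_t$. Before the first period we receive one independent sample $\hat\theta_t$ from a predicted distribution $\hat P_t$, for each $t$. We measure the prediction error in total variation:
$$W_T=\sum_{t=1}^T d_{\mathrm{TV}}(P_t,\hat P_t).$$
We first note that one logarithm cannot be avoided.

**Theorem 1.** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm achieves finite makespan and cost $o(\log mT)\cdot C$ with probability $2/3$ on all feasible instances. This holds even with unit activation costs and with all jobs known in advance.

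We now describe the algorithm. The first-stage learner keeps weights $w_i>0$ and proposes
$$x_i=\frac{12\,w_i}{c_i\sum_l w_l},\qquad\text{so that}\qquad \sum_ic_ix_i=12 .$$
The dual learner keeps a price $\lambda_{ir}$ for each resource.

A state $(w,\lambda)$ determines a *response* to every job. For each eligible machine put $\pi_i=a_i+\sum_r\lambda_{ir}p_{ir}$. Let $\kappa$ be the minimum of $\max\{c_i,\pi_i\}$ over eligible machines. There are two cases.

- **Backup response.** If $x(\{i:\pi_i<\kappa\})<1$, let $G=\{i:\pi_i<\kappa\}$ and $\nu=\kappa$, and let $b$ be a machine attaining $\kappa$.
- **Pooled response.** Otherwise, sort the eligible machines by nondecreasing $\pi_i$ and take the shortest prefix of $x$-mass at least $1$. Let $b$ be its last machine, let $G$ be the rest of the prefix, and let $\nu=\pi_b$.

In both cases the *admitting* machines are $A=G\cup\{b\}$. Since $\pi_i<\kappa$ forces $c_i\ge\kappa$, we have
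$$x(G)<1,\qquad c_i\ge\nu\ \ (i\in G),\qquad \pi_i\le\nu\ \ (i\in A),\qquad \pi_i\ge\nu\ \ (i\notin G\text{ eligible}).\tag{1}$$
If no machine is eligible, set $\nu=0$ and $A=G=\emptyset$.

By adding a null job we may assume $T=2n$. We split the periods into two halves uniformly at random and run Algorithm 1 twice. Each copy trains on the samples of one half and serves the real jobs of the other half.

**Algorithm 1: Sample-Informed Activation**

*Input:* $\delta\in(0,1)$. Set $\Lambda=128\ln(14T/\delta)$, $w_i=1$ and $\lambda_{ir}=c_i/d$.

1. *Train.* Take the $n$ training samples in uniformly random order. At step $s$, store the current state and its proposal $x^s$, and compute the response to the sample. Then update
$$w_i\leftarrow w_i(1+\nu/c_i)\ \ (i\in G),\qquad \lambda_{ir}\leftarrow\lambda_{ir}(1+p_{ir}/3)\ \ (i\in A,\ r\in[d]).$$
2. *Activate.* Let $\bar x=\frac1n\sum_sx^s$. Activate a set $F$ that contains each $i$ independently with probability
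$$q_i=\min\{1,\ \Lambda\bar x_i+\max_sx_i^s\}.$$
3. *Serve.* For a real job, compute its response $(\nu_s,A_s,b_s)$ under every stored state. Let $\bar\nu=\frac1n\sum_s\min\{\nu_s,1\}$, and call step $s$ *cheap* if $\min\{\nu_s,1\}\le2\bar\nu$.
   - If at least $n/4$ steps are cheap with a backup response, pick one of them uniformly. Place the job on $b_s$, activating it if necessary.
   - Otherwise define
$$y_i=\frac1n\sum_{s\text{ cheap, pooled}}\frac{x_i^s\,\mathbf 1\{i\in A_s\}}{x^s(A_s)},\qquad Z=\sum_{i\in F}\frac{y_i}{q_i}.$$
If $Z\ge1/8$, place the job on $i\in F$ with probability $y_i/(q_iZ)$. If not, place it arbitrarily.

The training guarantee holds for every order of the samples.

**Lemma 2.** Suppose the training samples are $(C,L)$-feasible. Let $V$ be the sum of their values $\nu$ during training. Then:

- (a) $V\le12\ln m+6$.
- (b) For each $(i,r)$, the samples admitted by $i$ have total size $O(\log md)$ on resource $r$.
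- (c) $\sum_ic_i\max_sx_i^s\le12+V$.

The next lemma carries such bounds from the samples to the real jobs.

**Lemma 3.** For $s\in[n]$, let $g_s$ be a map from jobs to $[0,1]$ that is determined by the first $s-1$ training steps. Let $\xi_s$ be its value on the $s$-th sample, and let $\bar g=\frac1n\sum_sg_s$. With probability at least $1-2\delta'$, the real jobs served by this copy satisfy
$$\sum_t\bar g(\theta_t)\le8\sum_s\xi_s+2W_T+9\ln(1/\delta').$$

Averaging is what saves a logarithm. Buying every proposal costs $O(\log m)$ by Lemma 2(c), but the rounding factor $\Lambda$ multiplies only $\bar x$, which costs $12$.

**Theorem 2.** Outside an event of probability at most $\delta$, the following holds. If the sampled sequence and the real sequence are both $(C,L)$-feasible, then the two copies of Algorithm 1 together give
$$\text{cost}\le C\cdot O\!\left(\log\frac{mT}{\delta}+W_T\right),\qquad \text{makespan}\le L\cdot O\!\left(\log\frac{md}{\delta}+W_T\right).$$

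The algorithm runs in polynomial time and does not need to know $W_T$. Its cost ratio does not depend on $d$.

## 4. Extension to Random Order without Predictions

Now an adversary fixes $T$ jobs, and they arrive in uniformly random order. We take $d=1$ and no assignment costs.

If a machine could be bought repeatedly, we could charge $c_ip_i$ as a connection cost and reduce the problem to facility location. Hard capacities change the answer, as the following lower bound shows.

**Theorem 3.** For every constant $\rho\ge1$ there is $\varepsilon>0$ with the following property. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm achieves, with probability at least $2/3$ on every sufficiently large $(C,L)$-feasible instance in random order,
$$\text{makespan}\le L\ln^\rho(mT)\qquad\text{and}\qquad\text{cost}\le\varepsilon\, C\,\frac{\ln^2(mT)}{\ln\ln(mT)}.$$
This holds even when costs lie in $\{0,1\}$ and sizes lie in $\{0,1,\infty\}$.

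The proof uses the tree of Korman (2004), in which an adversary reveals a hidden path one level at a time. The new step is to make a random order do the revealing. Free machines absorb jobs for a while, and whether they will eventually overflow stays hidden until shortly before they do.

With equal activation costs the optimal ratio is attainable. Let $k$ be the least number of machines in a schedule of makespan at most $L=1$. The algorithm does not need to know $k$.

The first-stage learner keeps $x\in(0,1]^m$. The dual learner keeps a *credit* $z_i$ for each machine, which is replenished at the per-period target rate $1/T$. Its reciprocal acts as a price. For a job $\theta$, the state at the start of period $s$ defines
$$A_s(\theta)=\{i:p_i\le z_i/2\},\qquad h_s(\theta)=\min\Big\{1,\frac1{x(A_s(\theta))}\Big\},\qquad u_s(\theta)=\min\{1,x(A_s(\theta))\}.$$
We set $h_s=1$ if $A_s$ is empty, so that always $u_s=h_s\,x(A_s)$.

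Let $B$ be the largest integer with $176(2^B-1)\le T/2$. Training runs over blocks $j=0,\dots,B-1$, and block $j$ consists of $176$ epochs of length $2^j$. There are $Q=176B=O(\log T)$ epochs in total. Each epoch creates one *layer* of placement rules. After the last epoch, only step 1 below is executed.

**Algorithm 2: Layered Activation**

*Initialize:* $x_i=1/m$. At the start of each epoch, of length $\ell$, set $z_i=\ell/T$ for all $i$.

In each period $s$, with arriving job $\theta$:

1. *Place.* Offer the job to the completed layers in order.
   - Layer $e$ picks a uniform period $s'$ of its epoch. Each machine in $F_e\cap A_{s'}(\theta)$ volunteers independently with probability $h_{s'}(\theta)$. The job goes to the first volunteer.
   - If no layer takes the job, call it *residual*. Residual jobs are placed by one separate run of the algorithm in Fact B, activating machines as needed.
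2. *Train.* If the job is residual, let $h=h_s(\theta)$. For each $i\in A_s(\theta)$, subtract $hp_i$ from $z_i$, and multiply $x_i$ by $1+h$ if $x_i\le1/2$.
3. *Replenish.* Add $1/T$ to every $z_i$.

At the end of epoch $e$, activate a set $F_e$ that contains each $i$ independently with probability $x_i$. Then halve $x$.

Let $M$ be the number of residual arrivals during training. Let $U$ be the sum of their values $u_s(\theta)$, which measures how well the proposals covered them fractionally. The first lemma below says that the learners cover a constant fraction of the residual jobs. The second says that such coverage shrinks the residual stream faster than the epochs grow.

**Lemma 4.** $\mathbb E[M]\le11\,\mathbb E[U]+9kQ+5k\log_2m$.

**Lemma 5.** If $B\ge1$, then $\mathbb E[U]\le4+\mathbb E[M]/22$. Moreover, the expected number of residual jobs after training is at most $8\,\mathbb E[M]$.

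**Theorem 4.** In random order, Algorithm 2 activates $O(k\log mT)$ machines in expectation. For every $\delta\in(0,1)$, its makespan is $L\cdot O(\log(mT/\delta))$ with probability at least $1-\delta$.

## 5. Summary

One sample per period brings the cost ratio of online machine activation down to its offline order. Random order does the same when activation costs are equal. When they are unequal, it can save at most a $\log\log$ factor in the worst case.

Two gaps remain. The first is that $\log\log$ factor in Theorem 3. The second is the makespan, for which we do not claim optimality. The bound in Theorem 4 matches the adversarial $O(\log m)$ only when $T$ is polynomial in $m$, while the random-order lower bound of Im et al. (2024) is $\Omega(\sqrt{\log m})$.

## Appendix A. Proofs for Section 3

**Proof of Theorem 1.** Take an instance from Fact A. Create a unit-cost machine for each set and a job for each element. A job has size $0$ on the sets that contain its element and size $\infty$ elsewhere. Schedules of finite makespan correspond to covers. We can supply exact predictions, or a random order, ourselves. Running the algorithm with $C=k$ and checking its output then separates the two cases of Fact A. ∎

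**Proof of Lemma 2.** Fix a feasible schedule of the samples, and let $S^*$ be its set of machines. Its cost is at most $2$. Let $\Gamma_i$ be the sum of $\nu$ over the steps with $i\in G$, and let $\Gamma=\sum_{i\in S^*}\Gamma_i$.

*First-stage learner.* One step multiplies $\sum_lw_l$ by $1+\nu x(G)/12\le e^{\nu/12}$. For $i\in G$ we have $\nu/c_i\le1$ by (1), so $w_i$ grows by a factor of at least $2^{\nu/c_i}$. Hence $2^{\Gamma_i/c_i}\le me^{V/12}$. Taking logarithms and summing over $S^*$ gives
$$\Gamma\le\frac2{\ln2}\Big(\ln m+\frac V{12}\Big)\le3\ln m+\frac V4.\tag{2}$$

*Dual learner.* Let $\Phi_i=\sum_r\lambda_{ir}$, which starts at $c_i$. It changes only when $i\in A$, and then it grows by at most $\pi_i/3\le\nu/3$. At most one machine of $A$ lies outside $G$, so the final values satisfy
$$\sum_{i\in S^*}\Phi_i\le\sum_{i\in S^*}c_i+\frac{V+\Gamma}3.\tag{3}$$

*Second-stage response.* Let $i^*$ be the machine of the current sample in the fixed schedule. By (1),
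$$\nu\le\nu\,\mathbf 1\{i^*\in G\}+\pi_{i^*}.$$
Prices never decrease, and the schedule puts load at most $1$ on each resource. So the sum of $\pi_{i^*}$ over all steps is at most the schedule's assignment cost plus the final value of $\sum_{i\in S^*}\Phi_i$. With (3), this gives
$$V\le\Gamma+2+\frac{V+\Gamma}3 .$$
Thus $V\le2\Gamma+3$. By (2), $V\le6\ln m+V/2+3$, which is (a).

For (b), let $\ell_{ir}$ be the total size admitted on resource $(i,r)$. Since $1+p/3\ge(4/3)^p$ for $p\in[0,1]$,
$$\frac1{md}\Big(\frac43\Big)^{\ell_{ir}}\le\lambda_{ir}\le\Phi_i\le1+\frac V3 .$$
By (a), $\ell_{ir}=O(\log md)$.

For (c), the total weight never decreases. So one step raises $c_ix_i$ by at most $\nu x_i$ if $i\in G$, and does not raise it otherwise. The increases in one step sum to at most $\nu x(G)\le\nu$, and initially $\sum_ic_ix_i=12$. ∎

**Proof of Lemma 3.** This is an online-to-batch argument (Cesa-Bianchi et al. 2004), adapted to sampling periods without replacement. Reveal the training periods and their samples one at a time, and let $\mu_s$ be the conditional mean of $\xi_s$. The $s$-th training period is uniform among at most $T$ unused periods. These include the set $I$ of periods served by this copy. Hence
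$$\sum_{t\in I}\mathbb E_{\theta\sim\hat P_t}[g_s(\theta)]\le T\mu_s .$$
Averaging over $s$, and using $T=2n$ and $\bar g\in[0,1]$, we get
$$\sum_{t\in I}\mathbb E_{\theta\sim P_t}[\bar g(\theta)]\le2\sum_s\mu_s+W_T .$$
By Lemma 1, $\sum_s\mu_s\le2\sum_s\xi_s+2\ln(1/\delta')$ with probability at least $1-\delta'$. Given the training, the real jobs are independent. Applying the first inequality of Lemma 1 to the values $\bar g(\theta_t)$ completes the proof. ∎

**Proof of Theorem 2.** We analyze one copy, with $\delta'=\delta/14$. For a job $\theta$, let $\alpha_i(\theta)$ be the fraction of steps $s$ with $i\in A_s$.

*Activation cost.* By Lemma 2,
$$\sum_ic_iq_i\le12\Lambda+12+V=O(\log(mT/\delta)).$$
By Lemma 1, the cost of $F$ has the same order, except with probability $\delta'$.

*No job is placed arbitrarily.* Consider a job that has an eligible machine. By Markov's inequality, at least half of the steps are cheap. So if the backup case does not apply, at least $n/4$ steps are cheap and pooled. Then $\mathbb E_F[Z]=\sum_iy_i\in[1/4,1]$.

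A pooled response has $x^s(A_s)\ge1$, so $y_i\le\bar x_i$. Each term of $Z$ with $q_i<1$ is therefore at most $1/\Lambda$, and the other terms are deterministic. The Chernoff bound gives
$$\Pr[Z<1/8]\le e^{-\Lambda/128}=\delta'/T.$$
A union bound over the jobs fails with probability at most $\delta'$.

*Placement cost.* The job goes to a machine of $A_s$ for some cheap step $s$. By (1) and eligibility, its assignment cost is at most $\min\{\nu_s,1\}\le2\bar\nu$. In the backup case the activation cost obeys the same bound, because $c_{b_s}\le\kappa=\nu_s$. So the job costs at most $4\bar\nu$.

Apply Lemma 3 with $g_s=\min\{\nu_s,1\}$, together with Lemma 2(a). The total placement cost is $O(\log(m/\delta)+W_T)$, except with probability $2\delta'$.

*Makespan.* For a pooled response and $i\in A_s$,
$$\frac{x_i^s}{x^s(A_s)}\le\min\{1,x_i^s\}\le q_i .$$
Hence $y_i/q_i\le\alpha_i(\theta)$. The job is therefore placed on $i$ with probability at most $8\alpha_i(\theta)$ in the pooled case, and at most $4\alpha_i(\theta)$ in the backup case.

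Fix $(i,r)$. Apply Lemma 3 with $g_s=p_{ir}\mathbf 1\{i\in A_s\}$ and parameter $\delta'/(md)$, together with Lemma 2(b). This gives
$$\sum_t\alpha_i(\theta_t)\,p_{ir}(\theta_t)=O\big(\log(md/\delta)+W_T\big).$$
Lemma 1, applied to the placement coins, bounds the realized load by the same order. Over all $md$ resources, these bounds fail with probability at most $3\delta'$.

The total failure probability is at most $7\delta'$ per copy, and so at most $\delta$ for both. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 3.** Take an instance from Fact A with $N$ large, and put $k'=\gamma k\ln N$. Define
$$\sigma=\lceil4\ln N\rceil,\quad \varphi=3\sigma^2,\quad \beta=\lceil\ln^{\rho+1}N\rceil,\quad \Delta=8\varphi^2\beta,\quad D=\Big\lfloor\frac{\ln N}{\ln\Delta}\Big\rfloor .$$
Then $D=\Theta(\ln N/\ln\ln N)$. For $j\in[D]$, put $\tau_j=\Delta^{j-D}$ and $n_j=4\varphi\beta/\tau_j$. In the analysis, we generate the random order by giving each job an independent uniform arrival time in $[0,1]$.

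*Step 1: gadgets.* A gadget of level $j$ has $n_j$ jobs and its own $n_j$ machines of cost $0$. A job has size $1$ on the machines to which it is *linked*, and size $\infty$ on all other free machines. There are two kinds of gadget.

- In a *tight* gadget, each machine joins a pool independently with probability $\varphi/n_j$. Each job is then linked to each pool machine independently with probability $1/\sigma$.
- A *loose* gadget is generated in the same way. It then receives additional links along a uniformly random perfect matching between its jobs and machines.

*Step 2: the instance.* Take a complete binary tree of depth $D$. For every leaf and every set $S$ of the set cover instance, create a machine of cost $1$.

For each node $v$ of depth $j\ge1$ and each element $u$, create a *group* of $N^6$ gadgets of level $j$. The jobs of this group have size $0$ on the costly machine $(\text{leaf},S)$ if the leaf lies below $v$ and $u\in S$. They have size $\infty$ on all other costly machines.

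Choose a uniform root-to-leaf path $v_1,\dots,v_D$. In each group belonging to a node of this path, one uniformly chosen gadget is tight. All other gadgets are loose. The numbers $m$ and $T$ are deterministic. Since $\Delta^D\le N$, they satisfy $N\le mT\le N^{21}$, and hence $\ln^\rho(mT)\le\beta$.

Suppose a cover with $k$ sets exists. Then the instance is always $(k,1)$-feasible: loose gadgets use their matchings, and tight gadgets use the cover at the leaf $v_D$. In Steps 3 to 5, suppose instead that every cover has at least $k'$ sets.

*Step 3: tight gadgets force purchases.* Consider a tight gadget of level $j$. By Chernoff bounds, except with probability $e^{-\varphi/3}+e^{-\varphi\beta/2}$, its pool has at most $2\varphi$ machines and more than $2\varphi\beta$ of its jobs arrive by time $\tau_j$.

There are at most $N^2$ tight gadgets, so with probability $1-o(1)$ this holds for all of them. On that event, a schedule of makespan at most $\beta$ must place some job of each such gadget on a costly machine by time $\tau_j$. The sets of these machines cover every element. So at least $k'$ costly machines below $v_j$ are active at time $\tau_j$.

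*Step 4: deeper levels are hidden.* Fix $j<D$, and consider a gadget of level greater than $j$ with $J$ jobs. Its *view* at time $\tau_j$ consists of the $r$ jobs that have arrived, their arrival times, and their $r\times J$ link matrix. The arrivals have the same law for both kinds of gadget, and
$$\mathbb E[r]\le\frac{4\varphi\beta}{\Delta}=\frac1{2\varphi}.$$
Call a view *good* if $r\le\sigma$ and, for each row, some column has its only link in that row.

In a tight gadget the columns are independent given the arrivals. If $r\le\sigma$, a column equals a given unit vector with probability
$$\frac{\varphi}{J\sigma}\Big(1-\frac1\sigma\Big)^{r-1}\ge\frac\sigma J .$$
Also $\Pr[r>\sigma]\le(\mathbb E[r])^\sigma\le e^{-\sigma}$. So the view of a tight gadget fails to be good with probability $\eta\le(\sigma+1)e^{-\sigma}\le N^{-3}$.

Given a good matrix $\omega$, choose one such column for each row. Let $\omega'$ be $\omega$ with the chosen columns set to zero. A loose gadget produces $\omega$ if its pool links form $\omega'$ and its matching selects the chosen columns. Thus
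$$\Pr_{\rm loose}[\omega]\ge J^{-r}\Pr_{\rm tight}[\omega'].$$
In a tight gadget, a column is zero with probability at least $1/2$, and equals a given unit vector with probability at most $\varphi/J$. Thus
$$\Pr_{\rm tight}[\omega]\le(2\varphi/J)^r\Pr_{\rm tight}[\omega'].$$

Let $f$ be the likelihood ratio of tight to loose on good views, and let $f=0$ elsewhere. The last two displays give $f\le(2\varphi)^r$. Therefore $\mathbb E_{\rm loose}[f]=1-\eta$ and
$$\mathbb E_{\rm loose}[f^2]=\mathbb E_{\rm tight}[f]\le\mathbb E[(2\varphi)^r]\le e^{2\varphi\mathbb E[r]}\le e .$$

We now use the standard second-moment bound for mixtures. Relative to an all-loose group, the view of a group with one tight gadget has density $N^{-6}\sum_gf(\omega_g)$, apart from a component of mass $\eta$. By Cauchy–Schwarz, the two laws are within total variation
$$\eta+\tfrac12\sqrt{e/N^6}\le2N^{-3}.$$
Given the path, the groups are independent. So the whole history up to time $\tau_j$ is within total variation $2/N$ of the history in which all gadgets of level greater than $j$ are loose. Given $v_j$, the latter history is independent of $v_{j+1}$.

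*Step 5: counting.* For $1\le j<D$, define a *guess*: the child of $v_j$ with more active costly machines below it at time $\tau_j$, with ties broken to the left. By Step 4, the guess equals $v_{j+1}$ with probability at most $1/2+2/N$. By Markov's inequality, the probability that at least $0.9(D-1)$ guesses are right is at most $0.56$.

Suppose the event of Step 3 holds and the makespan is at most $\beta$. Then each wrong guess leaves at least $k'/2$ active machines in a subtree off the path, and these subtrees are disjoint. Consequently
$$\Pr\big[\text{makespan}\le\beta\ \text{ and }\ \text{cost}<(D-1)k'/20\big]\le0.56+o(1)\le0.6 .$$

Now suppose an algorithm as in the theorem exists. Run it with $C=k$ and $L=1$, stop it at its polynomial time bound, and accept if the displayed event occurs. If a cover with $k$ sets exists and $\varepsilon$ is small enough in terms of $\rho$ and $\gamma$, we accept with probability at least $2/3$. Otherwise we accept with probability at most $0.6$. Repetition then decides the problem of Fact A in $\mathsf{BPP}$. ∎

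*Conventions for the remaining proofs.* When a layer is created, we draw its placement coins for all jobs that have not yet arrived. This does not change the distribution of the process. Given the history, including these coins, the next arrival is uniform among the jobs that have not arrived. During training there are between $T/2$ and $T$ such jobs.

Let $R_e$ be the set of jobs that, at the start of epoch $e$, have not arrived and are taken by no earlier layer. The residual arrivals of epoch $e$ are exactly the arrivals from $R_e$, and $R_{e+1}\subseteq R_e$.

**Proof of Lemma 4.** Fix a schedule of makespan at most $1$ on a set $S^*$ of $k$ machines. Let $H_i$ be the sum of $h_s(\theta)$ over the residual training arrivals with $i\in A_s(\theta)$. Let $H=\sum_{i\in S^*}H_i$.

*First-stage learner.* The coordinate $x_i$ starts at $1/m$, never exceeds $1$, and is halved $Q$ times. Each update multiplies it by $1+h\ge2^h$. So the periods with $x_i\le1/2$ contribute at most $\log_2m+Q$ to $H_i$. In a single period, the machines with $x_i>1/2$ contribute at most $2h\,x(A_s)=2u_s$ in total. Hence
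$$H\le k(\log_2m+Q)+2U.\tag{4}$$

*Dual learner.* Let $z_{i,s}$ be the credit at the start of period $s$. In an epoch of length $\ell$, the credit starts at $\ell/T$ and is at most $2\ell/T$ throughout, and $z_{i,s}\ge1/T$.

A subtraction multiplies the credit by at least $1-h/2\ge2^{-h}$. The replenishment then multiplies it by at least
$$1+\frac1{Tz_{i,s}}\ge2^{1/(Tz_{i,s})}.$$
Over an epoch the credit at most doubles. Taking logarithms and summing over the $Q$ epochs gives
$$\sum_s\frac1{Tz_{i,s}}\le Q+H_i.\tag{5}$$

*Combining the two.* Call an arrival *rejected* if its machine $i^*$ in the fixed schedule is not in $A_s(\theta)$. Machine $i$ holds at most $2/z_{i,s}$ jobs of size greater than $z_{i,s}/2$. So the conditional probability of a rejection in period $s$ is at most $\sum_{i\in S^*}4/(Tz_{i,s})$. By (5), the expected number of rejections is at most $4kQ+4\,\mathbb E[H]$.

A residual arrival that is not rejected adds $h_s$ to $H_{i^*}$ and $u_s$ to $U$, and $\max\{h_s,u_s\}=1$. Therefore
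$$\mathbb E[M]\le4kQ+5\,\mathbb E[H]+\mathbb E[U].$$
Substituting (4) proves the lemma. ∎

**Proof of Lemma 5.** Consider an epoch $e$ of length $\ell$, and let $U_e$ and $M_e$ be its contributions to $U$ and $M$.

The vector $x$ does not decrease within the epoch. So if layer $e$ picks period $s$ for a job $\theta$, some machine volunteers with probability at least $1-\exp(-u_s(\theta))\ge u_s(\theta)/2$. This probability is over $F_e$ and the coins. Jobs of $R_e$ that arrive during the epoch leave the set with certainty. Hence
$$\mathbb E\big[|R_e|-|R_{e+1}|\big]\ge\frac1{2\ell}\,\mathbb E\sum_{s\in e}\sum_{\theta\in R_e}u_s(\theta).$$
The conditional mean of the increment of $U$ in period $s$ is at most $\frac2T\sum_{\theta\in R_e}u_s(\theta)$. Also, given the history at the start of the epoch, each arrival lies in $R_e$ with probability at least $|R_e|/T$. Therefore
$$\mathbb E[U_e]\le\frac{4\ell}T\,\mathbb E\big[|R_e|-|R_{e+1}|\big],\qquad \mathbb E[M_e]\ge\frac\ell T\,\mathbb E|R_e|.\tag{6}$$

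Let $r_j$ be the expected size of the set $R$ at the start of block $j$, and let $r_B$ be its expected size after training. Write $U^{(j)}$ and $M^{(j)}$ for the totals of block $j$. Summing (6) over the block gives
$$\mathbb E[U^{(j)}]\le\frac{4\cdot2^j\,r_j}T,\qquad \mathbb E[M^{(j)}]\ge\frac{176\cdot2^j\,r_{j+1}}T.\tag{7}$$
So $\mathbb E[U^{(0)}]\le4$ and $\mathbb E[U^{(j+1)}]\le\mathbb E[M^{(j)}]/22$. Summing over $j$ proves the first claim.

By the maximality of $B$, we have $T<8\cdot176\cdot2^{B-1}$. Then (7) gives $r_B\le8\,\mathbb E[M^{(B-1)}]$, which proves the second claim. ∎

**Proof of Theorem 4.** If $B=0$, then $T<352$, every job is residual, and Fact B suffices. Assume $B\ge1$.

*Number of machines.* Lemmas 4 and 5 give
$$\mathbb E[M]\le18kQ+10k\log_2m+88=O(k\log mT).$$
Each residual job activates at most one machine, so these activations number at most $9\,\mathbb E[M]$ in expectation.

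Let $X_e$ be the value of $\sum_ix_i$ when $F_e$ is drawn. An update adds at most $u_s$ to this sum, so $X_1\le1+U_1$ and $X_e\le X_{e-1}/2+U_e$. Hence
$$\sum_e\mathbb E|F_e|=\sum_e\mathbb E[X_e]\le2+2\,\mathbb E[U]\le2+2\,\mathbb E[M].$$

*Makespan.* The residual jobs admit a schedule of makespan at most $1$. By Fact B, they add load $O(\log m)$ to each machine. It remains to bound the load from the layers.

Fix a machine $i$. For a period $s$ in an epoch $e$ of length $\ell$, let $\xi_s$ be $T/\ell$ times the amount subtracted from $z_i$. Since $p_i\le z_i/2\le\ell/T$, we have $\xi_s\in[0,1]$. The credit stays positive, so the $\xi_s$ sum to at most $2$ in each epoch. The conditional mean of $\xi_s$ satisfies
$$\mu_s\ge\frac1\ell\sum_\theta p_i(\theta)\,h_s(\theta)\,\mathbf 1\{i\in A_s(\theta)\},$$
where the sum is over the jobs of $R_e$ that have not arrived before period $s$.

Given $F_e$, layer $e$ places a job $\theta$ on machine $i$ with probability at most
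$$\frac1\ell\sum_{s\in e}h_s(\theta)\,\mathbf 1\{i\in A_s(\theta)\}.$$
It does so only for jobs of $R_e$ that have not arrived by the end of the epoch. So the conditional expected load that layer $e$ puts on $i$ is at most $\sum_{s\in e}\mu_s$. Every job it places has size at most $1$.

Now apply Lemma 1 twice with parameter $\delta/(2m)$, once to the $\xi_s$ and once to the placements revealed job by job. With probability at least $1-\delta/m$, the layers put load at most
$$2\sum_s\mu_s+\ln\frac{2m}\delta\le8Q+5\ln\frac{2m}\delta$$
on machine $i$. A union bound over the machines completes the proof. ∎
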